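\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
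\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\smin}{\bar{\sigma}_{\min}}
\newcommand{\smax}{\bar{\sigma}_{\max}}

\title{Exploiting the Normal Equations for a Short Convergence Proof of FedRep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedRep learns a representation shared by many clients by alternating between fitting local heads and taking a gradient step on the representation. The main theorem of Collins, Hassani, Mokhtari and Shakkottai (2021) states that, for linear models, it converges linearly to the true subspace with few samples per client. We give a proof of this theorem in two short lemmas, using only linear algebra, Bernstein's inequality and a net of the Euclidean ball. The normal equations of the heads show that orthonormalization cannot increase the error, and they give an exact formula for the deviation of the update from its population version. One uniform concentration bound controls that deviation. The proof covers the full statement: sub-gaussian samples, partial participation, one batch for both updates, and any initial distance below one. It also doubles the exponent in the rate, allows a step size four times as large, and accounts for a dependence between heads and samples that the original argument does not address.
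\end{abstract}

\section{Introduction}

When many clients solve related regression problems, each may have too little data to learn alone. If their regressors lie in a common low-dimensional subspace, they can learn that subspace together and fit only a small head locally. The FedRep algorithm of \citet{collins} does this by alternating least squares for the heads with a gradient step for the representation. Their main theorem gives linear convergence with $\mathcal{O}(d/N+\log N)$ samples per client per round. Here $d$ is the data dimension, $N$ is the number of participating clients, and the rank, the condition number and the initial distance are held fixed.

The original proof and the later simple proof of \citet{vaswani} for a variant of the algorithm have the same stages. They solve for the heads, bound the singular values of the matrix of fitted heads, show that the gradient concentrates, and estimate the loss caused by orthonormalization. The simple proof also draws an independent batch for the gradient and starts close to the solution, so it does not recover the original theorem. This leads us to ask:
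\begin{quote}
``\textit{Is there a shorter argument that applies to FedRep as it was defined?}''
\end{quote}
There is, and it comes from using the shared batch. The gradient is built from the residuals of the least-squares fit, so \emph{it is exactly orthogonal to the current representation}. Splitting the batch destroys this identity.

\medskip\noindent\textbf{Main Contributions.} Our proof has two parts.
\begin{itemize}
\item[(i)] \textbf{One concentration bound.} The parameter error of every client lies in a subspace of dimension at most $2k$ that is known before the batch is drawn, where $k$ is the rank. Lemma~\ref{lem:conc} holds for all choices of one vector per client from this subspace. It therefore applies however the heads depend on the data.
\item[(ii)] \textbf{A deterministic descent lemma.} Lemma~\ref{lem:descent} derives the contraction from the normal equations. It needs no closed form for the heads, no bound on the singular values of the fitted head matrix, and no perturbation bound for the QR factorization.
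\end{itemize}

\noindent\textbf{Benefits of the argument.} Two further gains come at no extra cost.

{\em (I) A stronger conclusion.} With the original sample size, we obtain a faster rate and a wider range of step sizes, with at least the original success probability.

{\em (II) A justification for reusing the batch.} One step of the original proof treats the fitted heads as independent of the samples that produced them (see Appendix~\ref{app:challenges}). Our proof shows that the theorem holds without changing the algorithm.

\subsection{Related Work.}

\textbf{Alternating minimization-descent.} The theorem is due to \citet{collins}. \citet{nayer} independently proposed the same scheme for column-wise sensing, under the name AltGDmin. The closest work to ours, and the simplest earlier analysis we know, is that of \citet{vaswani}. It assumes Gaussian samples, separate batches for the two updates, and initial distance at most $0.02/(\sqrt{k}\kappa^2)$, where $\kappa$ is the condition number. In that setting its sample size per round has a better dependence on $k$ than the theorem considered here. From \citet{collins} and \citet{vaswani} we keep the outer plan: project the update onto the orthogonal complement of the true subspace, then split it into a contraction and an error.

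Batches are also split by \citet{thek}, who study alternating minimization, and by \citet{zhang}, who point out that reusing a batch biases the gradient when the labels are noisy. More recently, \citet{ding} analyze a two-phase gradient method. They assume that each client's design is a near-isometry on all of $\R^d$, which requires at least $d$ samples per client.

\medskip\noindent\textbf{Subspace tracking and uniform convergence.} Both of our ingredients have precedents. The orthogonality of a least-squares residual to the current subspace underlies GROUSE \citep{grouse} and the Matrix Krasulina method \citep{tang}, and the population step in our proof is the mean update of the latter. Concentration that is uniform over the heads of all tasks appears in the analyses of empirical risk minimization by \citet{du} and \citet{trip}. The proof of Lemma~\ref{lem:conc} is the textbook net argument \citep{vershynin}. Our contribution is to combine these ideas so that they replace the intermediate estimates in the analysis of FedRep.

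\section{Problem Formulation}

There are $n$ clients. Client $i$ observes samples $\bx\in\R^d$ with labels
\[
y=\langle\bt_i,\bx\rangle,\qquad \bt_i\coloneqq\bB^*\bw_i^*,
\]
where $\bB^*\in\R^{d\times k}$ is the shared representation and $\bw_i^*\in\R^k$ is the client's head. The goal is to recover the column space of $\bB^*$. A fraction $r$ of the clients takes part in each round, and we write $N\coloneqq rn$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and a matrix is called orthonormal if its columns are. Our three assumptions are those of \citet{collins}.

\begin{assumption}[Sub-gaussian design]\label{as:design}
All samples are i.i.d., with $\E\bx=\mathbf{0}$, $\E\bx\bx^\top=\bI$, and $\E e^{\langle\bv,\bx\rangle}\le e^{\|\bv\|^2/2}$ for every $\bv\in\R^d$.
\end{assumption}

\section{FedRep Algorithm}

The algorithm starts from an orthonormal $\bB^0\in\R^{d\times k}$. In round $t=0,1,\dots$, a set $\mathcal{I}^t$ of $N$ clients is selected before that round's data are drawn. The selection may depend on the past.

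\medskip\noindent\textbf{Client Update.} Each $i\in\mathcal{I}^t$ draws $m$ fresh labeled samples, which define the loss
\[
\hat f_i^t(\bw,\bB)\coloneqq\frac1{2m}\sum_{j=1}^m\big(y_i^{t,j}-\bw^\top\bB^\top\bx_i^{t,j}\big)^2 .
\]
It uses this one loss both to fit its head and to update the representation:
\[
\bw_i^{t+1}\in\argmin_{\bw}\hat f_i^t(\bw,\bB^t),\qquad
\bB_i^{t+1}=\bB^t-\eta\nabla_{\bB}\hat f_i^t(\bw_i^{t+1},\bB^t).
\]

\noindent\textbf{Server Update.} The server forms $\bar\bB^{t+1}=\frac1N\sum_{i\in\mathcal{I}^t}\bB_i^{t+1}$. The next iterate is the orthonormal factor in the thin QR factorization $\bar\bB^{t+1}=\bB^{t+1}\bR^{t+1}$.

\section{Analysis}

\begin{definition}
For orthonormal $\bB_1,\bB_2\in\R^{d\times k}$, the principal angle distance is
$\dist(\bB_1,\bB_2)\coloneqq\|(\bI-\bB_1\bB_1^\top)\bB_2\|$.
\end{definition}

For $\mathcal{I}\subseteq[n]$, let $\bW^*_{\mathcal{I}}$ be the matrix with rows $(\bw_i^*)^\top$, $i\in\mathcal{I}$. Writing $\sigma_j$ for the $j$-th largest singular value, set
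\[
\smin\coloneqq\min_{|\mathcal{I}|=N}\sigma_k\big(\bW^*_{\mathcal{I}}/\sqrt N\big),\qquad
\smax\coloneqq\max_{|\mathcal{I}|=N}\sigma_1\big(\bW^*_{\mathcal{I}}/\sqrt N\big),\qquad
\kappa\coloneqq\smax/\smin .
\]

\begin{assumption}[Client diversity]\label{as:div}
The true heads of any $N$ clients span $\R^k$, that is, $\smin>0$.
\end{assumption}

\begin{assumption}[Client normalization]\label{as:norm}
The matrix $\bB^*$ is orthonormal, and $\|\bw_i^*\|=\sqrt k$ for every $i$.
\end{assumption}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let Assumptions~\ref{as:design}--\ref{as:norm} hold, let $E_0\coloneqq1-\dist^2(\bB^0,\bB^*)>0$, and suppose that
\begin{equation}\label{eq:m}
m\ge c\,\frac{\kappa^4}{E_0^2}\Big(\frac{k^2d}{N}+k^3\log N\Big).
\end{equation}
Then for every $0<\eta\le1/\smax^2$ and $T\ge1$, with probability at least $1-Te^{-100k^2\log N}$,
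\begin{equation}\label{eq:rate}
\dist(\bB^T,\bB^*)\le\big(1-\eta E_0\smin^2/2\big)^{T}\dist(\bB^0,\bB^*).
\end{equation}
\end{theorem}

The complete proof is in Appendices~\ref{app:prelim}--\ref{app:main}.

\medskip\noindent\textbf{Relation to the original statement.} Theorem~1 of \citet{collins} has the same condition \eqref{eq:m}. It requires $\eta\le1/(4\smax^2)$, has exponent $T/2$ in \eqref{eq:rate}, and allows failure probability $Te^{-100\min(k^2\log N,\,d)}$. It is therefore implied by Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Why is uniformity affordable?} Our net ranges over one direction in $\R^d$ and one vector with at most $2k$ coordinates per client. This gives $d+2kN$ parameters against $Nm$ samples. The descent lemma needs accuracy of order $E_0\smin^2/k$, which costs $\mathcal{O}(\kappa^4E_0^{-2}k^2(d/N+k))$ samples per client. Condition \eqref{eq:m} already provides that many.

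\medskip\noindent\textbf{Remark on initialization.} As in the original theorem, the starting point enters only through its distance to $\bB^*$. If $\bB^0$ is computed from an initial batch, for example by the Method of Moments as in \citet{collins}, the theorem applies conditionally on that batch.

\section{Discussion}

In the linear setting, the convergence of FedRep follows from the normal equations and one net argument. The distribution of the samples matters only through conditions \eqref{eq:local} and \eqref{eq:pooled} below, so the same rate holds for any design that satisfies them. Like the original theorem, our result concerns noiseless labels and exactly fitted heads. With noisy labels, the bias identified by \citet{zhang} remains a reason to split the batch.

\appendix

\section{Proof of Main Result}

\subsection{Preliminaries.}\label{app:prelim}

For orthonormal $\bB_1,\bB_2\in\R^{d\times k}$,
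\begin{equation}\label{eq:dist}
\dist^2(\bB_1,\bB_2)=\lambda_{\max}\big(\bI-\bB_2^\top\bB_1\bB_1^\top\bB_2\big)=1-\sigma_k^2(\bB_1^\top\bB_2).
\end{equation}
In particular, the distance is symmetric and at most one. We use two standard facts from \citet{vershynin}.

\begin{fact}[Nets; Corollary 4.2.13]\label{f:net}
The unit ball of a $p$-dimensional Euclidean space contains a $\frac14$-net of itself with at most $9^p$ points.
\end{fact}

\begin{fact}[Bernstein's inequality; Corollary 2.8.3]\label{f:bern}
Let $\bx_1,\dots,\bx_\ell$ satisfy Assumption~\ref{as:design}, and let $\bu,\bv_1,\dots,\bv_\ell$ be fixed vectors of norm at most one. For an absolute constant $c_0>0$ and all $\epsilon\in(0,1]$,
\[
\mathbb{P}\Big(\Big|\frac1\ell\sum_{j=1}^\ell\bu^\top(\bx_j\bx_j^\top-\bI)\bv_j\Big|\ge\epsilon\Big)\le2e^{-c_0\ell\epsilon^2}.
\]
\end{fact}

Bernstein's inequality takes this form because each summand is a centered product of two sub-gaussian variables, so its sub-exponential norm is at most an absolute constant (Lemma 2.7.7 and Exercise 2.7.10 of the same book).

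\subsection{Auxiliary Lemma}

\begin{lemma}\label{lem:conc}
Let $\bS_i=\frac1m\sum_{j=1}^m\bx_i^j(\bx_i^j)^\top$ for $i\in[L]$, with samples as in Assumption~\ref{as:design}. Fix subspaces $U,V\subseteq\R^d$ and numbers $\delta\in(0,1]$, $s\ge1$. If $Lm\delta^2\ge C(\dim U+L\dim V+s)$ for a sufficiently large absolute constant $C$, then with probability at least $1-e^{-s}$,
\[
\frac1L\sum_{i=1}^L\bu^\top(\bS_i-\bI)\bq_i\le\delta\,\|\bu\|\max_i\|\bq_i\|
\qquad\text{for all }\bu\in U\text{ and }\bq_1,\dots,\bq_L\in V .
\]
\end{lemma}

\begin{proof}
The left side is a bilinear form $\Phi(\bu,\bq)$ in $\bu$ and $\bq=(\bq_1,\dots,\bq_L)$. Let $S$ be its maximum when $\bu$ and all $\bq_i$ range over the unit balls of $U$ and $V$. We must show that $S\le\delta$.

Take the nets of these two balls given by Fact~\ref{f:net}. By Fact~\ref{f:bern} with $\ell=Lm$ and a union bound, $\Phi\le\delta/2$ at every tuple of net points, except with probability at most
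\[
9^{\dim U+L\dim V}\cdot2e^{-c_0Lm\delta^2/4}\le e^{-s}.
\]
Outside this exceptional event, round each vector of a maximizer $(\bu,\bq)$ to a nearest net point, and call the result $(\bu',\bq')$. Then
\[
S=\Phi(\bu',\bq')+\Phi(\bu-\bu',\bq)+\Phi(\bu',\bq-\bq')\le\delta/2+S/4+S/4 .\qedhere
\]
\end{proof}

\subsection{Main Result}\label{app:main}

Fix a round $t$ and label its clients $1,\dots,N$. Write $\bB=\bB^t$, and drop the superscripts on $\bw_i^{t+1}$, $\bar\bB^{t+1}$ and $\bR^{t+1}$. Let $\bS_i=\frac1m\sum_j\bx_i^{t,j}(\bx_i^{t,j})^\top$, and let $V$ be the span of the columns of $\bB$ and $\bB^*$. Set
\[
\bP\coloneqq\bI-\bB\bB^\top,\qquad \bP_*\coloneqq\bI-\bB^*(\bB^*)^\top,\qquad
\rho\coloneqq\dist(\bB,\bB^*)=\|\bP\bB^*\|=\|\bP_*\bB\| .
\]
The following lemma is deterministic.

\begin{lemma}\label{lem:descent}
Let $0<\eta\le1/\smax^2$, and suppose that
\begin{align}
\|\bB^\top(\bS_i-\bI)\bq\|&\le\tfrac12\|\bq\| &&\text{for all }i\in[N]\text{ and }\bq\in V,\label{eq:local}\\
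\Big\|\frac1N\sum_i(\bS_i-\bI)\bq_i\Big\|&\le\delta\max_i\|\bq_i\| &&\text{for all }\bq_1,\dots,\bq_N\in V.\label{eq:pooled}
\end{align}
Then $\dist(\bB^{t+1},\bB^*)\le\big(1-\eta\smin^2(1-\rho^2)+6\eta k\delta\big)\rho$.
\end{lemma}

\begin{proof}
Put $\be_i\coloneqq\bt_i-\bB\bw_i\in V$. The loss of client $i$ is $\frac12\be_i^\top\bS_i\be_i$, so the normal equations and the averaged update are
\[
\bB^\top\bS_i\be_i=\mathbf{0},\qquad
\bar\bB=\bB+\eta\bG,\quad\text{where }\bG\coloneqq\frac1N\sum_i\bS_i\be_i\bw_i^\top .
\]

\emph{Orthonormalization.} The normal equations give $\bB^\top\bG=\mathbf{0}$, and hence $\bR^\top\bR=\bar\bB^\top\bar\bB=\bI+\eta^2\bG^\top\bG\succeq\bI$. So for any data $\bR$ is invertible, $\|\bR^{-1}\|\le1$, and
\begin{equation}\label{eq:qr}
\dist(\bB^{t+1},\bB^*)=\|\bP_*\bar\bB\bR^{-1}\|\le\|\bP_*\bar\bB\| .
\end{equation}

\emph{Heads.} Put $\bh_i\coloneqq(\bS_i-\bI)\be_i$, so that $\bS_i\be_i=\bt_i+\bh_i-\bB\bw_i$. Multiplying by $\bB^\top$ gives the first identity below, and substituting it back gives the other two:
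\begin{equation}\label{eq:id}
\bw_i=\bB^\top(\bt_i+\bh_i),\qquad
\bS_i\be_i=\bP(\bt_i+\bh_i),\qquad
\be_i=\bP\bt_i-\bB\bB^\top\bh_i .
\end{equation}
We have $\|\bt_i\|=\sqrt k$ and $\|\bP\bt_i\|\le\sqrt k\rho$, while \eqref{eq:local} gives $\|\bB^\top\bh_i\|\le\|\be_i\|/2$. The third identity therefore yields $\|\be_i\|\le2\sqrt k\rho$, and then the first yields $\|\bw_i\|\le2\sqrt k$.

\medskip
\emph{Gradient.} Let $\bM\coloneqq\frac1N\sum_i\bt_i\bt_i^\top$. By \eqref{eq:id},
\[
\bG=\bP\bM\bB+\bD,\qquad
\bD\coloneqq\bP\Big(\frac1N\sum_i\bh_i\bw_i^\top\Big)+\Big(\frac1N\sum_i\bh_i(\bP\bt_i)^\top\Big)^{\!\top}\bB .
\]
For any vectors $\bz_i$ and any unit vector $\bv$, condition \eqref{eq:pooled} with $\bq_i=\langle\bz_i,\bv\rangle\be_i$ shows that
\[
\Big\|\frac1N\sum_i\bh_i\bz_i^\top\bv\Big\|\le2\delta\sqrt k\rho\,\max_i\|\bz_i\| .
\]
Taking $\bz_i=\bw_i$ and then $\bz_i=\bP\bt_i$ gives $\|\bD\|\le4k\delta\rho+2k\delta\rho^2\le6k\delta\rho$.

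\medskip
\emph{Contraction.} Since $\bP_*\bM=\mathbf{0}$, we have $\bP_*\bP\bM=-\bP_*\bB\bB^\top\bM$, and so
\[
\bP_*\bar\bB=\bP_*\bB\,(\bI-\eta\bB^\top\bM\bB)+\eta\bP_*\bD .
\]
By the definitions of $\smin$ and $\smax$, we have $\smin^2\bB^*(\bB^*)^\top\preceq\bM\preceq\smax^2\bI$. With \eqref{eq:dist}, this places the eigenvalues of $\bB^\top\bM\bB$ in $[\smin^2(1-\rho^2),\,1/\eta]$. Hence
$\|\bP_*\bar\bB\|\le\rho\,(1-\eta\smin^2(1-\rho^2))+6\eta k\delta\rho$, and \eqref{eq:qr} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The probability bound is vacuous for $N=1$, so let $N\ge2$. Assumption~\ref{as:div} gives $N\ge k$. The $k\times k$ matrix $\frac1N\sum_i\bw_i^*(\bw_i^*)^\top$ has trace $k$, so $\smin\le1\le\smax$. Set
\[
\delta\coloneqq\frac{E_0\smin^2}{12k},\qquad s\coloneqq102k^2\log N .
\]
Then $1\le\delta^{-2}\le144k^2\kappa^4/E_0^2$ and $s/N\le102k\log N$.

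Condition on everything that precedes the batches of round $t$. This fixes $\bB$ and $V$, and $\dim V\le2k$. We obtain \eqref{eq:local} by applying Lemma~\ref{lem:conc} to each client with $L=1$, $U=\operatorname{span}(\bB)$ and accuracy $\frac12$. We obtain \eqref{eq:pooled} by applying it with $L=N$, $U=\R^d$ and accuracy $\delta$. For these applications it suffices that
\[
m\ge4C(3k+s)\qquad\text{and}\qquad m\ge C\delta^{-2}\Big(\frac dN+2k+\frac sN\Big),
\]
and both follow from \eqref{eq:m} when $c$ is large enough. By a union bound, \eqref{eq:local} and \eqref{eq:pooled} hold in all of the first $T$ rounds, except with probability at most $T(N+1)e^{-s}\le Te^{-100k^2\log N}$.

Suppose they hold, and let $\rho_t\coloneqq\dist(\bB^t,\bB^*)$. If $\rho_t\le\rho_0$, then $1-\rho_t^2\ge E_0$. Since $6k\delta=E_0\smin^2/2$, Lemma~\ref{lem:descent} gives
\[
\rho_{t+1}\le\big(1-\eta E_0\smin^2/2\big)\rho_t\le\rho_0 .
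\]
Induction on $t$ proves \eqref{eq:rate}.
\end{proof}

\subsection{Proof Challenges}\label{app:challenges}

We close by comparing how the difficulties of the problem are handled here and in the two closest analyses (see Table~\ref{tab}). Nothing in this subsection is needed for the proof.

\medskip
{\em (i) The heads depend on the batch.} Lemma~5 in the appendix of the arXiv version of \citet{collins} applies Bernstein's inequality to what is, up to sign, our matrix $\frac1N\sum_i\bh_i\bw_i^\top$. It treats the contributions of the individual samples as independent and centered. However, $\be_i$ and $\bw_i$ are functions of those samples, and the sum need not be centered.

To see this, take Gaussian samples, stacked as the rows of $\bX_i\in\R^{m\times d}$, with $m>k+1$. Then $\bB^\top\bh_i=\bw_i-\bB^\top\bt_i=(\bX_i\bB)^\dagger\bX_i\bP\bt_i$, where $\dagger$ denotes the pseudoinverse. The vector $\bX_i\bP\bt_i\sim\mathcal{N}(\mathbf{0},\|\bP\bt_i\|^2\bI)$ is independent of $\bX_i\bB$. The formula for the mean of an inverse Wishart matrix now gives
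\[
\E\big[\bB^\top\bh_i\bw_i^\top\big]
=\|\bP\bt_i\|^2\,\E\big[(\bB^\top\bX_i^\top\bX_i\bB)^{-1}\big]
=\frac{\|\bP\bt_i\|^2}{m-k-1}\,\bI .
\]
These terms do not cancel across clients. Our proof applies Bernstein's inequality only at fixed net points, and substitutes the data-dependent vectors afterwards.

\medskip
{\em (ii) The starting point may be far from the solution.} Both earlier analyses obtain contraction from the Gram matrix of the fitted heads, and both bound $\|\bR^{-1}\|$ by perturbation. \citet{collins} use Weyl's inequality and a series of trace estimates for this. \citet{vaswani} shortens both steps by assuming a small initial distance. Here the contraction comes from $\bB^\top\bM\bB$, which does not involve the current batch, and $\|\bR^{-1}\|\le1$ always holds.

\begin{table}[ht]
\centering\small
\caption{Scope and ingredients of the three analyses.}\label{tab}
\vspace{1mm}
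\begin{tabular}{lccc}
\toprule
 & \citet{collins} & \citet{vaswani} & This paper\\
\midrule
Samples & sub-gaussian & Gaussian & sub-gaussian\\
Batches per client per round & one & two & one\\
Initial distance & $<1$ & $\le0.02/(\sqrt k\kappa^2)$ & $<1$\\
\midrule
Separate concentration estimates & three & three & one, used twice\\
Closed form for the heads & used & used & not used\\
Singular values of the fitted heads & used & used & not used\\
Perturbation bound for $\bR$ & used & used & not used\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
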